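# A short proof of the UCB-classif guarantee for empirically optimal linear classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Objective.* The UCB-classif algorithm of Fruitet, Carpentier, Munos and Clerc divides a budget of $N$ trials among several classification tasks. Its guarantee assumes i.i.d. samples, with each task scored by the best training accuracy of a linear classifier. It states that, with high probability, each suboptimal task receives $O(\log N)$ trials. The published proof quotes an inequality of Vapnik. We give a short, self-contained proof in the same model. *Approach.* An induction with two cases bounds the probability that a sample is linearly separable. The binomial theorem turns this into a tail bound for the best training accuracy. *Main results.* We recover the guarantee with its original constants, for arbitrary distributions and every budget $N\ge2$ that covers the initialization. The exploration constant $6(d+1)$ for $d$ features can be lowered to $d+10$. The quoted inequality also follows, for samples of size at least $d/2$. *Significance.* The proof uses no symmetrization, VC dimension, sample compression or general position. Its geometric input is that a segment leaving a half-space meets the boundary.

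## 1. Introduction

A brain-controlled button is triggered by an imagined movement, and the movement that is easiest to detect varies between users. Fruitet *et al* [1, 2] proposed to find it with UCB-classif, a variant of the upper confidence bound algorithm [3]. A related use of bandits for model selection appears in [4].

The main theoretical result of [1] is that all but $O(\log N)$ of the $N$ trials go to the best task. Once confidence intervals are available, this follows in a few lines, as in [3]. The difficulty lies in the intervals, because the score of a task is a maximum over infinitely many classifiers. In [1] they are taken from Vapnik [5], whose inequality rests on symmetrization and a bound on the growth function.

Two more direct routes are known for linear classifiers. Devroye, Györfi and Lugosi [6, chapter 4] examine the hyperplanes through $d$ data points, assuming that the features have a density. Sample compression [7–9] needs no density, and is the simplest earlier route that we know for arbitrary distributions. Both represent a good classifier by a few data points and test it on the others.

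Our proof constructs no classifier. It bounds the probability that a sample can be classified without error, and then sums this bound over subsamples.

Each step has precedents. The first adapts the insertion of one hyperplane at a time, which underlies Schläfli's count of regions as used by Wendel [10] and Cover [11], and also Seidel's algorithm for linear programming [12]. The closest result to this step is the separability bound of Hayakawa, Lyons and Oberhauser [13, proposition 10 and lemma 12], proved through nearest points, general position and smoothing. The second step is the device behind the generalized Chernoff bounds of Panconesi and Srinivasan [14] and of Impagliazzo and Kabanets [15]. Zhiyanov *et al* [16] also reduce approximate separability to exact separability, for two identically distributed classes in the plane. Our contribution is the form of the induction and its combination with the second step, which we have not seen elsewhere.

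Section 2 fixes the model, section 3 states the results, and section 4 compares the argument with the earlier ones. The appendix contains the complete proofs.

## 2. Material and methods

### 2.1. Modeling the problem

There are $K$ tasks and $d\ge1$ features. Task $k$ has an arbitrary distribution $\mathcal D_k$ on $\mathbb R^d\times\{0,1\}$ and an i.i.d. sequence of samples $(x_{k,i},y_{k,i})_{i\ge1}$ drawn from it. The $n$th presentation of the task reveals its $n$th sample. Independence between tasks is not needed.

A vector $w\in\mathbb R^{d+1}$ defines the linear classifier
$$h_w(x)=\mathbf 1\{\langle w,(x,1)\rangle>0\}.$$
The proofs are unchanged if ties are given the label 1, or if $w$ is confined to a linear subspace, as for classifiers without intercept. The optimal classification rate of task $k$ and its empirical counterpart are
$$r_k^*=\sup_w\ \mathbf P_{(x,y)\sim\mathcal D_k}\big(h_w(x)=y\big),\qquad \hat r_k(n)=\max_w\ \frac1n\sum_{i=1}^n\mathbf 1\{h_w(x_{k,i})=y_{k,i}\}.$$
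Put $r^*=\max_k r_k^*$ and $\Delta_k=r^*-r_k^*$. Task $k$ is *suboptimal* if $\Delta_k>0$. Logarithms are natural.

These are the quantities analyzed in the appendix of [1]. The experiments in [1] use a cross-validated SVM score in place of $\hat r_k(n)$. Neither that appendix nor this paper proves a guarantee for the SVM score.

### 2.2. The UCB-classif algorithm

The parameters are a constant $a>0$, an integer $q\ge1$ and a budget $N\ge qK$. Let $T_{k,t}$ count the presentations of task $k$ up to and including time $t$. The algorithm first presents every task $q$ times. At each time $t=qK+1,\dots,N$ it then presents a task maximizing
$$B_{k,t}=\hat r_k(T_{k,t-1})+\sqrt{\frac{a\log N}{T_{k,t-1}}},$$
with ties broken arbitrarily.

## 3. Results

### 3.1. Accuracy of the empirical rate

For statements about a single task, we write $r=r_k^*$ and $\hat r(n)=\hat r_k(n)$.

**Proposition 1.** *For all $n\ge1$ and $\varepsilon>0$,*
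$$\mathbf P\big(\hat r(n)>r+2\varepsilon\big)\le\varepsilon^{-(d+1)}e^{-2n\varepsilon^2},\tag{1}$$
$$\mathbf P\big(\hat r(n)<r-\varepsilon\big)\le e^{-2n\varepsilon^2}.\tag{2}$$

Inequality (2) is standard, and the work lies in (1). Together they give the inequality quoted as theorem 1 in [1].

**Corollary 2.** *Let $n\ge d/2$ and $0<\delta<1$. With probability at least $1-2\delta$,*
$$|\hat r(n)-r|\le2\sqrt{\frac{d(\log(2n/d)+1)+\log(4/\delta)}{n}}.$$

Some lower bound on $n$ is implicit in [1], since the expression under the root is negative when $d$ is large enough compared with $n$. We do not need the corollary to analyze the algorithm.

### 3.2. Performance of UCB-classif

**Theorem 3.** *In the model of section 2, let $N\ge\max(2,qK)$ and $a\ge d+10$. With probability at least $1-2/N^2$, the following statements all hold.*

*(i) For every $k$ and every $1\le n\le N$, we have $|\hat r_k(n)-r_k^*|\le\sqrt{a\log N/n}$. Hence, for $qK<t\le N$,*
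$$r_k^*\le B_{k,t}\le r_k^*+2\sqrt{\frac{a\log N}{T_{k,t-1}}}.$$

*(ii) Every suboptimal task $k$ satisfies*
$$T_{k,N}\le\ell_k:=\max\Big\{q,\ \frac{4a\log N}{\Delta_k^2}\Big\}.$$

*(iii) The optimal tasks together receive at least $N'=N-\sum_{k:\Delta_k>0}\ell_k$ presentations. If there is only one optimal task $k^*$ and $N'>0$, then*
$$|\hat r_{k^*}(T_{k^*,N})-r^*|\le\sqrt{\frac{a\log N}{N'}}.$$

Since $6(d+1)\ge d+10$, this contains the guarantee of [1, appendices A.1 and A.2], which takes $a=6(d+1)$ and $N$ large. The probability $1-2/N^2$, given there for one task and one sample size, holds here for the entire run. The term $q$ in $\ell_k$ accounts for the forced initial presentations, which [1] leaves implicit. It can be dropped whenever $q\le4a\log N$, and in particular whenever $q\le30$. The values recommended in [1] are 8 to 10.

## 4. Discussion and perspectives

A complete proof by compression has four stages [8, chapter 30; 9]:

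1. Show that a separator is determined by $O(d)$ sample points, using the nearest point of a convex hull and Carathéodory's theorem.
2. Apply this to the points that an empirically optimal classifier gets right.
3. Condition on the selected points, apply a concentration inequality to the others, and correct for the points removed.
4. Take a union bound over the possible selections and estimate their number.

Here a segment crossing a hyperplane replaces the first stage, and one binomial expansion replaces the selection, correction and counting in the other three. What remains is the usual Chernoff calculation for a coin. Atoms, repeated points and points on a decision boundary require no separate treatment.

This economy is possible because the algorithm only compares two numbers for each task: the best empirical rate and the best true rate. The VC and compression arguments also control the true rate of a fitted classifier. Our argument does not, and the guarantee of [1] makes no use of such control.

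Keeping the two tails apart has a further benefit. The inequality $B_{k,t}\ge r_k^*$ depends only on (2), which does not involve $d$. Logarithmic bounds on the suboptimal presentations therefore hold for every $a\ge2$, in any dimension (see the remark in appendix A.2). For the $d=12$ features of [1], taking $a=2$ reduces the coefficient of $\log N/\Delta_k^2$ from 312 to less than 36. The bounds remain too large to be informative at the budgets used in the experiments of [1]. Explaining those experiments would also require an analysis of the cross-validated score.

## Appendix. Proofs

### A.1. High probability bound for the empirical rate

Fix a task and omit its index. The classifiers that are correct on sample $i$ form the set
$$C_i=\{w\in\mathbb R^{d+1}:h_w(x_i)=y_i\}.$$
This is an open or closed half-space, with boundary $H_i=\{w:\langle w,(x_i,1)\rangle=0\}$. The $C_i$ are i.i.d., and each contains any fixed $w$ with probability at most $r$. All events below are described by the solvability of finite systems of linear equations and inequalities in $w$, so they are measurable.

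**Lemma 4.** *Let $0<\varepsilon\le1$. For every $m\ge0$ and every linear subspace $V\subseteq\mathbb R^{d+1}$,*
$$\mathbf P(V\cap C_1\cap\dots\cap C_m\ne\emptyset)\le\varepsilon^{-\dim V}(r+\varepsilon)^m.$$

*Proof.* We use induction on $m$, for all $V$ at once. For $m=0$ the right-hand side is at least 1. For $m\ge1$, put
$$Q=V\cap C_1\cap\dots\cap C_{m-1},\qquad\beta=\varepsilon^{-\dim V}(r+\varepsilon)^{m-1}.$$
If $Q$ meets $C_m$, one of two events occurs.

*(a) $Q$ is nonempty and contained in $C_m$.* By induction, $Q$ is nonempty with probability at most $\beta$. Given the first $m-1$ samples, $Q$ is fixed, and $C_m$ contains any given point of $Q$ with probability at most $r$. So (a) has probability at most $r\beta$.

*(b) $Q$ has points both inside and outside $C_m$.* Then $Q$ meets $H_m$, by convexity. Also $V\not\subseteq H_m$, because $H_m$ lies entirely inside or entirely outside $C_m$. Thus $V\cap H_m$ has dimension $\dim V-1$ and meets $C_1\cap\dots\cap C_{m-1}$. Given the $m$th sample, this subspace is fixed. By induction, (b) has probability at most $\varepsilon\beta$.

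The two bounds add up to $(r+\varepsilon)\beta$. ∎

*Proof of proposition 1.* We use Hoeffding's estimate [17]
$$1-p+pe^{s}\le e^{sp+s^2/8}\qquad(0\le p\le1,\ s\in\mathbb R).\tag{A.1}$$
It holds because $f(s)=\log(1-p+pe^s)$ satisfies $f(0)=0$, $f'(0)=p$ and $f''=f'(1-f')\le1/4$. Put $M=n\hat r(n)$ and $\lambda=4\varepsilon$.

For (1), let $p=r+\varepsilon$. We may assume $p\le1$, since otherwise the event is empty. Call $I\subseteq\{1,\dots,n\}$ *separable* if some $w$ lies in $C_i$ for all $i\in I$. By lemma 4, a given $I$ is separable with probability at most $\varepsilon^{-(d+1)}p^{|I|}$.

Some set of size $M$ is separable, and so are all its subsets. With $u=e^\lambda-1>0$, the binomial theorem gives
$$e^{\lambda M}=(1+u)^M\le\sum_{I\text{ separable}}u^{|I|}.$$
Taking expectations and using (A.1), we obtain
$$\mathbf E\,e^{\lambda M}\le\varepsilon^{-(d+1)}\sum_{I\subseteq\{1,\dots,n\}}(up)^{|I|}=\varepsilon^{-(d+1)}(1+up)^n\le\varepsilon^{-(d+1)}e^{n(\lambda p+\lambda^2/8)}.$$
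Markov's inequality at the level $M=n(p+\varepsilon)$ gives (1), since $\lambda^2/8-\lambda\varepsilon=-2\varepsilon^2$.

For (2), fix a classifier, and let $\rho$ be its true rate. Its number of correct answers is binomial with parameters $(n,\rho)$ and is at most $M$. Hence $\mathbf E\,e^{-\lambda M}\le e^{n(-\lambda\rho+\lambda^2/8)}$, by (A.1). Taking the infimum over classifiers replaces $\rho$ by $r$, and Markov's inequality gives (2). ∎

*Proof of corollary 2.* Put $\Lambda=d(\log(2n/d)+1)\ge d$ and $\varepsilon=\sqrt{(\Lambda+\log(4/\delta))/n}$. The claim is trivial if $\varepsilon\ge1$. Otherwise
$$1\le\varepsilon^{-(d+1)}\le\varepsilon^{-2d}\le(n/d)^d\le e^\Lambda,$$
so the right-hand sides of (1) and (2) are each at most $e^{\Lambda}e^{-2\Lambda}(\delta/4)^2\le\delta$. ∎

### A.2. Theoretical performance of UCB-classif

The passage from confidence intervals to presentation counts follows [1, 3].

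*Proof of theorem 3.* Put $b=d+9$, so that $b\le a-1$. For $1\le n\le N$, apply proposition 1 with $\varepsilon=\frac12\sqrt{b\log N/n}$. Since $b\log N\ge10\log2>4$, we have $\varepsilon^{-2}\le N$. The right-hand sides of (1) and (2) are therefore each at most
$$N^{(d+1)/2}N^{-b/2}=N^{-4}.$$
There are $KN\le N^2$ pairs $(k,n)$. So, with probability at least $1-2/N^2$,
$$|\hat r_k(n)-r_k^*|\le\sqrt{\frac{b\log N}{n}}\qquad\text{for all }k\text{ and all }1\le n\le N.\tag{A.2}$$
We work on this event. It covers every sample size, including the random ones produced by the algorithm, and it implies (i).

Suppose that a suboptimal task $k$ is presented at a time $t>qK$. Let $n=T_{k,t-1}$ and let $k^*$ be an optimal task. By (A.2) and the selection rule,
$$r^*\le B_{k^*,t}\le B_{k,t}\le r_k^*+(\sqrt a+\sqrt b)\sqrt{\frac{\log N}{n}}.\tag{A.3}$$
Now $(\sqrt a+\sqrt b)^2\le2(a+b)\le4a-2$, and $2\log N/\Delta_k^2\ge2\log2>1$. Hence
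$$T_{k,t}=n+1\le\frac{(4a-2)\log N}{\Delta_k^2}+1\le\frac{4a\log N}{\Delta_k^2}.$$
Applying this to the last such $t$ proves (ii). If there is no such $t$, then $T_{k,N}=q$ and (ii) holds as well.

Finally, the counts $T_{k,N}$ sum to $N$, so (ii) gives the first claim of (iii). The second is (i) with $k=k^*$ and $n=T_{k^*,N}\ge N'$. ∎

*Remark.* Suppose only that $a\ge2$. Use (1) as above, and use (2) with $\varepsilon=\sqrt{2\log N/n}$, which again gives $N^{-4}$. With probability at least $1-2/N^2$, (A.3) still holds at every suboptimal presentation after the initialization. On that event, every suboptimal task satisfies
$$T_{k,N}\le\max\Big\{q,\ 1+\big(\sqrt a+\sqrt{d+9}\big)^2\,\frac{\log N}{\Delta_k^2}\Big\}.$$
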